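# Finite-Sample Group-Wise Error Rates of Gradient Descent under Feature-Mediated Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the group-wise error rates of population gradient descent stay valid when training uses only $n$ examples. Anonymous (2027) derived such rates under feature-mediated spurious correlations and left the finite-sample case open. Let $z_t$ be the sum of the step sizes. For every bounded distribution with a positive margin, each group's test error is asymptotic to its population value while $z_t$ is polynomial in $n$, and no longer range works for all distributions. For a regular boundary with mass of order $\delta^a$ within $\delta$ of the margin, the overall error follows the population law *if and only if* $\log z_t=o(n^{1/a})$. At this threshold the prefactors become random, and we identify their law through a Poisson process. Beyond it, the error is $z_t^{-1+\Theta_P(n^{-1/a})}$. In the isotropic regime we locate the majority–minority phase transition exactly under feature noise, and show that crossing it changes the range of validity. The results hold for every initial point and every bounded step sequence with divergent sum.

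## 1 Introduction

A spurious feature predicts the label in a way that changes between groups. In the *feature-mediated* model of Anonymous (2027), cited below as [FM], the spurious feature is a noisy linear image $\mathbf s=A_g\mathbf r+\xi$ of the causal feature, with an operator that depends on the group $g$.

The main theorems of [FM] describe logistic gradient descent on the population risk. The error of group $g$ is $z_t^{-\gamma_g+o(1)}$, where $\gamma_g$ is its margin. Under isotropy, an exponent $\alpha$ decides whether both errors scale as $1/(\varepsilon_gz_t)$, with $\varepsilon_g$ the group proportion, or the minority error decays faster. The first limitation listed in [FM] is that these results do not cover training on a sample.

Standard risk bounds do not close this gap. They contain an additive term of order at least $1/n$, which exceeds the error itself once $z_t>n$. The sample also has a strictly larger margin than a continuous population, so the two trajectories must eventually separate.

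**This work.** We prove finite-sample versions of both main theorems of [FM] and find when they stop holding.

- For bounded data with a margin, all population rates transfer to the sample at polynomial times. Without further assumptions this range is optimal (Theorem 5.1).
- For regular boundaries, the sharp horizon for the overall error is $\log z_t\asymp n^{1/a}$. We describe the error before, at and after it, without isotropy or conditional centring (Theorems 5.2 and 5.3).
- In the isotropic regime with noise on a ball, we obtain convergent prefactors and a closed-form exponent. [FM] gives bounded prefactors and an exponent known up to the noise amplitude. We also find the sharp horizon on each side of the transition (Theorem 5.5).

## 2 Problem Setup

Let $(x,g)\sim P$. Here $x\in\mathbb R^d$ is the representation multiplied by its binary label, and $g$ ranges over finitely many groups with proportions $\varepsilon_g>0$. We always assume that $\|x\|\le K$ and that
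$$\hat w=\operatorname{argmin}\{\|w\|^2:\ w\cdot x\ge1\text{ a.s.}\}$$
exists. Let $m=\hat w\cdot x-1\ge0$, and let $\gamma_g$ be the essential infimum of $\hat w\cdot x$ on group $g$. As in [FM], the error is the expected probability assigned to the wrong label:
$$\mathcal E_g(w)=\mathbb E[\sigma(-w\cdot x)\mid g],\qquad \mathcal E=\sum_g\varepsilon_g\mathcal E_g,\qquad \sigma(v)=\frac1{1+e^{-v}}.$$

For a law $Q$, gradient descent on $L_Q(w)=\int\log(1+e^{-w\cdot x})\,dQ$ is
$$w_{t+1}=w_t+h_t\int\sigma(-w_t\cdot x)\,x\,dQ,\qquad 0<h_t\le\bar h,\qquad z_t=\sum_{k<t}h_k\to\infty. \tag{1}$$
The bound $\bar h$ is arbitrary. We write $w_t$ for the iterates when $Q=P$, and $w_t^n$ when $Q=P_n$, the empirical law of $n$ independent examples. Both runs use the same $w_0$ and the same steps.

The law $P$, the point $w_0$ and the steps are fixed. The time $T=T_n\to\infty$ is deterministic, and $n\to\infty$, possibly along a subsequence. We write $X_n=\Theta_P(b_n)$ if $\liminf_n\Pr(1/C\le X_n/b_n\le C)\to1$ as $C\to\infty$.

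**Definition 2.1 (Transfer).** The population rates *transfer at time $T$* if, for every group,
$$\mathcal R_g:=\mathcal E_g(w_T^n)/\mathcal E_g(w_T)\to1\quad\text{in probability}.$$

**Definition 2.2 (Regular boundary).** Let $V$ be a subspace containing $\hat w$, and let $\Pi,\bar\Pi$ be the orthogonal projections on $V,V^\perp$. The boundary is *regular with exponent $a>0$* if, for some $C_0$:

- **(R1)** $P(m\le\delta)\le C_0\delta^a$ for all $\delta>0$.
- **(R2)** $\|\bar\Pi x\|^2\le C_0m$ almost surely.
- **(R3)** For each nonzero $e\in V$ with $\hat w\cdot e\le0$, there is $c>0$ such that $\liminf_{\delta\to0}\delta^{-a}P(m\le\delta,\ e\cdot x\le-c)>0$.

It is *flat* if, in addition, $\bar\Pi x=0$ almost surely on $\{m<m_0\}$ for some $m_0>0$.

**Definition 2.3 (Boundary law).** Put $\eta=\bar\Pi x/\sqrt m$, which is bounded by (R2). A regular boundary has *boundary law* $\nu$ if $\delta^{-a}P(m\le\delta,\ (x,\eta,g)\in\cdot\,)\to\nu$ weakly as $\delta\to0$.

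Such a $\nu$ is a finite measure carried by $\{x\in V,\ \hat w\cdot x=1\}$.

## 3 Related Works

**Spurious correlations.** Sagawa et al. (2020) and Nagarajan et al. (2021) explain why linear classifiers use spurious features. LaBonte & Muthukumar (2026) study the question for networks on XOR data. The closest work is [FM]. The model, the noise-free transition and prefactors, and the population $\log\log t$ correction are due to it. Condition (R3) is a quantitative form of a non-degeneracy condition that it proposes but does not analyse (its Assumption F.1).

**Implicit bias.** Soudry et al. (2018) and Ji & Telgarsky (2018; 2021) analyse a fixed sample and relate the limiting example weights to the dual of the support vector machine. We follow Soudry et al. in studying the distance to a growing multiple of $\hat w$. Our treatment of large steps adapts the shifted comparator of Wu et al. (2024). The comparison of norm growth with loss decay follows Nacson et al. (2019), and the use of non-expansive gradient steps follows Hardt et al. (2016).

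**Test loss on separable data.** Shamir (2021) and Schliserman & Koren (2023) prove risk bounds of order $1/T+1/n$, up to margin and logarithmic factors. The latter show tightness using distributions that depend on $n$. Their bounds are dimension-free. We fix the distribution and obtain relative error tending to zero, also when $T$ is far larger than $n$.

**Extremes.** Ben Arous et al. (2005) study the breakdown of the law of large numbers for sums $\sum_ie^{tX_i}$. Knight (2001) obtains Poisson limits for estimators determined by the edge of a support. Our threshold has a similar origin, but the exponents in our sums depend on the whole sample through training.

## 4 Regular Boundaries in Practice

Definition 2.2 contains the setting of the general theorem of [FM]. It also contains curved supports, where the margin density vanishes and that theorem does not apply.

**Proposition 4.1.**

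*(a) Suppose $x$ has a bounded density, $m$ has a bounded density that is continuous and positive at $0$, and the component of $x$ orthogonal to $\hat w$ is centred given $m$. Then the boundary is regular and flat, with $a=1$ and $V=\mathbb R^d$.*

*(b) Suppose each group has a positive continuous density on a closed solid ellipsoid, on which $\bar x_g$ minimises $\hat w\cdot x$. Suppose $\hat w=\sum_{g:\gamma_g=1}\kappa_g\bar x_g$ with all coefficients positive. Then the boundary is regular with $a=(d+1)/2$, and it has a boundary law.*

Part (a) covers Assumptions I.1–I.4 of [FM]. Part (b) allows arbitrary operators $A_g$ when $(\mathbf r,\xi)$ is spread over an ellipsoid, because $(\mathbf r,\xi)\mapsto(\mathbf r,A_g\mathbf r+\xi)$ is linear and invertible.

## 5 Main Results

The first result needs no condition on the boundary. It therefore applies to every distribution considered in [FM].

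**Theorem 5.1 (Arbitrary distributions).** *If $\log z_T=O(\log n)$, the population rates transfer at time $T$ for every $P$. If $\log z_T/\log n$ is unbounded, there is a $P$ for which they do not.*

A regular boundary gives an exponentially longer range.

**Theorem 5.2 (General decay rates).** *Let the boundary be regular with exponent $a$, and put $\rho_n=(\log z_T)^a/n$. Then*
$$\mathcal E(w_t)=\Theta(1/z_t),\qquad \mathcal E_g(w_t)=z_t^{-\gamma_g+o(1)},\qquad \mathcal E_g(w_T^n)=z_T^{-\gamma_g+o_P(1)}.$$

*(i) If $\rho_n=O(1)$, then for every group*
$$\mathcal E_g(w_T^n)-\mathcal E_g(w_T)=O_P\big(\sqrt{\rho_n}/z_T\big),\qquad \log\mathcal R_g=O_P\big(\sqrt{\rho_n\log z_T}\big).$$
*For a flat boundary, $\log\mathcal R_g=O_P(\sqrt{\rho_n})$.*

*(ii) If $\liminf\rho_n>0$, then $\liminf_n\Pr\big(z_T\mathcal E(w_T^n)>D\big)>0$ for every $D$.*

*(iii) If $\rho_n\to\infty$, then $\mathcal E(w_T^n)=z_T^{-1+\Theta_P(n^{-1/a})}$.*

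*In particular, $\mathcal E(w_T^n)/\mathcal E(w_T)\to1$ in probability if and only if $\log z_T=o(n^{1/a})$. For a flat boundary, the same condition characterises transfer.*

Parts (ii) and (iii) also hold for the worst-group error, which is within a constant factor of $\mathcal E$.

We next identify the prefactors. Given a boundary law, let $\Lambda_0=ay^{a-1}dy\otimes\nu$, a measure on points $(y,x,\eta,g)$ with $y\ge0$. For $\rho>0$, let $\Lambda_\rho$ put mass $\rho$ on each point of a Poisson process of intensity $\Lambda_0/\rho$. For a measure $\Lambda$, and $u\in V$, $b\in V^\perp$, $0<s\le1$, define
$$\Phi_s(u,b)=\hat w\cdot u+s^a\int e^{-sy-u\cdot x-\sqrt y\,b\cdot\eta}\,d\Lambda. \tag{2}$$
The *boundary problem* for $\Lambda$ asks for $u(s)$ and $b(s)$, with $b$ continuous on $[0,1]$ and $C^1$ on $(0,1]$, such that
$$\nabla_u\Phi_s(u(s),b(s))=0,\qquad b'(s)=-\nabla_b\Phi_s(u(s),b(s)),\qquad b(0)=0. \tag{3}$$

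**Theorem 5.3 (Prefactors).** *Suppose there is a boundary law and $\rho_n\to\rho\in[0,\infty)$. Almost surely, the boundary problem for $\Lambda_\rho$ has a unique solution. Jointly over the groups,*
$$\varepsilon_gz_T\,\mathcal E_g(w_T^n)\ \Rightarrow\ \kappa_g(\rho):=\int_{\text{group }g}e^{-y-u(1)\cdot x-\sqrt y\,b(1)\cdot\eta}\,d\Lambda_0. \tag{4}$$
*For $\rho=0$, the pair $(u(1),b(1))$ is the unique minimiser $(u^*,b^*)$ of $\Phi_1(u,b)+\|b\|^2/4$. The population errors satisfy $\varepsilon_gz_t\mathcal E_g(w_t)\to\kappa_g(0)$.*

We now specialise to two groups.

**Definition 5.4 (Isotropic regime).** The groups $\mathrm{maj},\mathrm{min}$ have proportions $1-\varepsilon,\varepsilon$ and operators $A_{\rm maj}=A$, $A_{\rm min}=B$. On group $g$,
$$x=(\mathbf r,A_g\mathbf r+\xi)\in\mathbb R^{d_r+d_s},\qquad \mathbf r=Z\mathbf v+\mathbf r_\perp,\qquad\|\mathbf v\|=1,\qquad \mathbf r_\perp\perp\mathbf v.$$
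We assume the following.

- $A^\top A\mathbf v=\mu_A\mathbf v$, $B^\top B\mathbf v=\mu_B\mathbf v$ and $A^\top B\mathbf v=B^\top A\mathbf v=\mu\mathbf v$, with $\mu<\min(\mu_A,\mu_B)$.
- $Z$ has a density $f_g$ on $[\tilde\gamma_g,\infty)$ that is continuous and positive at $\tilde\gamma_g$. Here $\tilde\gamma_{\rm maj}=1$ and $\tilde\gamma_{\rm min}=\tilde\gamma\ge1$.
- The law of $\mathbf r_\perp$ given $(Z,g)$ has a weak limit as $Z\downarrow\tilde\gamma_g$. The convex hull of the support of this limit is a neighbourhood of $0$ in $\mathbf v^\perp$.
- The noise is independent of $(\mathbf r,g)$. Either it is zero, and we set $R=0$, or it has a positive continuous density on the closed ball $\|\xi\|\le R$, where $R<\sqrt{\mu_A}$. In the second case, the spurious block $\hat w_s$ of $\hat w$ is nonzero.

Put $\mathbf n=\hat w_s/\|\hat w_s\|$ and $\bar x_g=\tilde\gamma_g(\mathbf v,A_g\mathbf v)-R(0,\mathbf n)$. Terms involving $\mathbf n$ are omitted when $R=0$. Define
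$$\theta=1-\frac R{\sqrt{\mu_A}},\qquad \alpha_R=1+\frac{\tilde\gamma(1+\theta\mu)-(1+\theta\mu_A)}{1+\theta^2\mu_A}. \tag{5}$$
At $R=0$ this is the exponent $\alpha=\tilde\gamma(1+\mu)/(1+\mu_A)$ of [FM].

**Theorem 5.5 (Isotropic regime).**

*(i) If $\alpha_R<1$, then $\hat w=\kappa_{\rm maj}\bar x_{\rm maj}+\kappa_{\rm min}\bar x_{\rm min}$ for unique coefficients. They are positive and independent of $\varepsilon$, and $\mathcal E_g(w_t)\sim\kappa_g/(\varepsilon_gz_t)$.*

*(ii) If $\alpha_R>1$, then*
$$\mathcal E_{\rm maj}(w_t)\sim\frac1{(1-\varepsilon)(1+\theta^2\mu_A)z_t},\qquad\mathcal E_{\rm min}(w_t)=z_t^{-\alpha_R+o(1)}.$$
*When $R=0$, $\mathcal E_{\rm min}(w_t)\sim C(\log z_t)^{\alpha-1}z_t^{-\alpha}$ for some $C>0$.*

*(iii) These rates transfer at time $T$ if and only if*
$$\log z_T=\begin{cases}o(n)&\text{when }R=0,\ \alpha\ne1,\\ o\big(n^{2/(d_s+3)}\big)&\text{when }R>0,\ \alpha_R<1,\\ o\big(n^{2/(d_s+5)}\big)&\text{when }R>0,\ \alpha_R>1.\end{cases}$$
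*For necessity in the last case, we assume that $A\mathbf v$ and $B\mathbf v$ are linearly independent.*

**Role of each assumption.** Conditions (R1) and (R3) make the number of examples within $1/\log z_T$ of the margin of order $1/\rho_n$. These examples carry the gradient. Condition (R3) also says that they surround $\hat w$ inside $V$, which gives a restoring force there. Condition (R2) allows curvature or corners in the other directions. A boundary law is needed only to identify limits.

The proofs rest on the following description of the iterates, which extends Proposition 5.4 of [FM].

**Proposition 5.6 (Implicit bias).** *For a regular boundary,*
$$\Pi w_t=\hat w\,(\log z_t-a\log\log z_t)+O(1),\qquad\bar\Pi w_t=O\big(\sqrt{\log z_t}\big).$$
*If the boundary is flat, $\bar\Pi w_t$ converges. If there is a boundary law, the $O(1)$ term tends to $u^*$ and $\bar\Pi w_t/\sqrt{\log z_t}\to b^*$.*

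## 6 Discussion

**What happens at the horizon?** Take $d_r=1$, $R=0$ and $\alpha<1$. On group $g$ we have $m=Z/\tilde\gamma_g-1$, so $\nu$ has an atom of mass $\varepsilon_g\tilde\gamma_gf_g(\tilde\gamma_g)$ at $\bar x_g$. Let $\vartheta_g$ be this mass divided by $\rho$. Let $D_g=\sum_ie^{-y_i}$, summed over a Poisson process of rate $\vartheta_g$ on $[0,\infty)$. The $D_g$ are independent generalised Dickman variables.

Equation (3) reduces to $\rho D_ge^{-u(1)\cdot\bar x_g}=\kappa_g$. Hence, when $\log z_T/n\to\rho>0$,
$$\varepsilon_gz_T\,\mathcal E_g(w_T^n)\Rightarrow\kappa_g\,\vartheta_g/D_g.$$
The variable $D_g/\vartheta_g$ has mean $1$ and variance $1/(2\vartheta_g)$. The fluctuation of each group's error is thus governed by its own sample size $n\varepsilon_g$, relative to $\log z_T$.

**Why does the phase transition move the horizon?** Noise on a ball curves the support. In the curved directions the restoring force is weak, and sampling error accumulates to order $\sqrt{\rho_n\log z_T}$. Points near the margin have components of order $(\log z_T)^{-1/2}$ in these directions, so their errors barely change. When $\alpha_R>1$, the minority lies away from the margin and has a component of order one. Its rate is faster, but its population value becomes inaccurate sooner.

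## 7 Conclusion and Limitations

Population group-wise rates hold on a sample at all polynomial times. For a regular boundary, the overall $1/z_t$ law lasts until $\log z_t$ is of order $n^{1/a}$ and then fails.

**Limitations.** The distribution is fixed, so our constants depend on the dimension and the group proportions. The sharp horizons need (R1)–(R3). At $\alpha_R=1$, and for noise laws or degenerate features allowed in [FM] that violate these conditions, we prove only the polynomial range of Theorem 5.1. We do not treat more than two classes.

# Appendix

## A Notations

Every law $Q$ below is carried by the support of $P$. In a statement about $Q$, the symbol $w_t$ denotes the iterates (1) for $Q$. Positive constants $c,C$ may change between lines. They may depend on $P$, $w_0$, the steps and the parameter $M$ below, but not on $Q$, $n$, $t$ or $\lambda$. The two lemmas of Appendix G use only this section.

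With $a=0$ in Appendix B, and $a$ the boundary exponent elsewhere, define
$$\ell_0=1,\qquad\zeta_t=\ell_t^ae^{\ell_t},\qquad\delta_t=h_t/\zeta_t,\qquad\ell_{t+1}=\ell_t+\delta_t.$$
Since $\sum h_t=\infty$, we have $\ell_t\to\infty$. Hence $\delta_t\to0$ and $\zeta_{t+1}-\zeta_t\sim h_t$, so
$$\zeta_t\sim z_t,\qquad\ell_t=\log z_t-a\log\log z_t+o(1). \tag{6}$$
As $\delta_t\le\bar h$, sums $\sum\delta_tF(\ell_t)$ are comparable to the corresponding integrals when $F$ is a power times an exponential.

Put $q_t=w_t-\ell_t\hat w$, $u_t=\Pi q_t$ and $p_t=\bar\Pi q_t$. Then
$$q_{t+1}=q_t+\delta_t\Big(\int x\,d\pi_t-\hat w\Big),\qquad d\pi_t:=\zeta_t\sigma(-w_t\cdot x)\,dQ=\sigma(w_t\cdot x)\,\ell_t^ae^{-\ell_tm-q_t\cdot x}\,dQ. \tag{7}$$
We write $|\pi_t|$ for the total mass of $\pi_t$.

The difference $\Delta_t=w_t^n-w_t$ between the empirical and population runs satisfies
$$\Delta_{t+1}=(I-\delta_tH_t)\Delta_t+\delta_t\chi_t, \tag{8}$$
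where
$$H_t=\zeta_t\int_0^1\nabla^2L_{P_n}(w_t+s\Delta_t)\,ds\succeq0,\qquad\chi_t=\zeta_t\int\sigma(-w_t\cdot x)\,x\,d(P_n-P).$$
Since $w_t$ is deterministic, $\chi_t$ is an average of independent centred vectors. Since $\log\sigma$ is $1$-Lipschitz,
$$|\log\mathcal R_g|\le K\|\Delta_T\|. \tag{9}$$

## B Proof of Theorem 5.1

**The population residual is $o(\ell_t)$.** The point $\hat w/\|\hat w\|^2$ is the point nearest the origin in the convex hull of the support. It is therefore a convex combination of finitely many support points $x_j$, all with $m=0$. For each $t$, some $j$ satisfies $q_t\cdot x_j\le\hat w\cdot q_t/\|\hat w\|^2$.

Fix $\epsilon>0$. Apply Lemma G.1 with $S$ the ball of radius $\epsilon$ around this $x_j$, with $c_*=\|\hat w\|^{-2}$, and with $\Gamma=\epsilon(\|\hat w\|\ell_t+\|q_t\|)$. Summing, $\bar q_t=\max_{k\le t}\|q_k\|$ satisfies
$$\bar q_t^2\le C_\epsilon\ell_t+C\epsilon\,\ell_t(\ell_t+\bar q_t),$$
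with $C$ independent of $\epsilon$. Thus $\|q_t\|=o(\ell_t)$, and Lemma G.2 gives $\mathcal E(w_t)=\Theta(1/z_t)$.

**Polynomial times.** On the support, $\zeta_t\sigma(-w_t\cdot x)\le e^{K\|q_t\|}\le C_\epsilon e^{\epsilon\ell_t}$. So $X_n=\sum_{t<T}\delta_t\|\chi_t\|$ satisfies $\mathbb EX_n\le C_\epsilon z_T^\epsilon/\sqrt n$ for every $\epsilon>0$. If $\log z_T=O(\log n)$, then $X_n\to0$ in probability.

The population margins tend to infinity uniformly on the support. Hence there is a deterministic $t_0$ such that $\delta_tH_t\preceq I$ whenever $t\ge t_0$ and $\|\Delta_t\|\le1$. At all times $\|\delta_tH_t\|\le\bar hK^2$. Put $C_1=(1+\bar hK^2)^{t_0}$. On the event $C_1X_n\le1$, induction in (8) gives $\max_{t\le T}\|\Delta_t\|\le C_1X_n$. Transfer follows from (9).

**Longer times.** Choose $n_1\ge2$ and $n_{k+1}\ge2n_k$ such that $4^{-k}\log z_{T_{n_k}}\ge3\log n_k$. Let $P$ put mass $n_k^{-2}$ at $1+4^{-k}$ for each $k\ge1$, and its remaining mass at $2$. Let the group be independent of $x$. Then $\hat w=1$.

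Take $n=n_k$. With probability at least $1-2/n_k$, every example is at least $\beta=1+4^{1-k}$. On this event,
$$0\le w_{t+1}^n-w_t^n\le2h_t\min(1,e^{-\beta w_t^n}).$$
So $e^{\beta w_t^n}$ grows by at most $Ch_t$ per step, and $e^{\beta w_T^n}\le Cz_T$. Since $(1+4^{-k})/\beta\le1-4^{-k}$, the atom at $1+4^{-k}$ alone gives
$$z_T\mathcal E(w_T^n)\ge c\,n_k^{-2}z_T^{4^{-k}}\ge c\,n_k.$$
The population value of this quantity is bounded, so transfer fails. ∎

## C Proof of Theorem 5.2

### C.1 Auxiliary results

The half-space that (R3) provides for a unit vector $e$ also serves all nearby vectors, with half the constant. By compactness, there are closed half-spaces $S_1,\dots,S_J$ and $c_0>0$ such that $P(x\in S_j,\ m\le\delta)\ge c\delta^a$ for $\delta\le1$, and
$$e\in V,\ \ \hat w\cdot e\le c_0\|e\|\quad\Longrightarrow\quad\text{for some }j,\ \ e\cdot x\le-c_0\|e\|\ \text{ on }S_j\cap\{\|x\|\le K\}. \tag{10}$$

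For $M\ge1$ and $0<\lambda\le\infty$, call $Q$ *$(M,\lambda)$-regular* if
$$Q(m\le\delta)\le M\delta^a\ \ (\delta>0),\qquad Q(x\in S_j,\ m\le\delta)\ge\delta^a/M\ \ (1/\lambda\le\delta\le1,\ j\le J).$$
The law $P$ is $(M_0,\infty)$-regular for some $M_0$. Put $\tau_t=\max(1,\ell_t/\lambda)$ and $S_{j,t}=S_j\cap\{m\le\tau_t/\ell_t\}$. For regular $Q$, $\lambda\ge1$ and $k\ge0$,
$$\ell_t^a\int(\ell_tm)^ke^{-\ell_tm/2}\,dQ\le C_k,\qquad\ell_t^a\,Q(S_{j,t})\ge1/M. \tag{11}$$
The first bound follows by summing over the sets $\{i\le\ell_tm<i+1\}$.

**Lemma C.1 (Sampling).** *Let $Q$ be $(M',\lambda)$-regular, with $\lambda<\infty$, and let $M\ge2^{a+1}M'$. The empirical law of $n$ draws from $Q$ is $(M,\lambda)$-regular with probability at least $1-M'/M-CM'\lambda^a/n$, where $C$ depends only on $a$ and $J$.*

*Proof.* We use the inequality of Daniels (1945): for a distribution function $F$ and its empirical version $F_n$, the probability that $F_n>kF$ somewhere is at most $1/k$. It gives the upper condition except with probability $M'/M$.

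At $\delta=2^i/\lambda\le1$, Chebyshev's inequality shows that $S_j\cap\{m\le\delta\}$ receives at least half its expected mass, except with probability $4M'\lambda^a2^{-ia}/n$. Sum over $i\ge0$ and $j$. Intermediate values of $\delta$ cost a factor $2^a$. ∎

**Lemma C.2 (Residual bounds).** *For each $M$ there are $\lambda_0,t_0,C$ such that every $(M,\lambda)$-regular $Q$ with $\lambda\ge\lambda_0$ satisfies*
$$\|u_t\|\le C\tau_t,\qquad\|p_t\|\le C\sqrt{\ell_t\tau_t}\qquad(t\ge0).$$
*Moreover, $w_t\cdot x\ge\ell_t/2$ on the support of $P$ for $t\ge t_0$.*

*Proof.* By (R2),
$$|p_t\cdot x|\le\|p_t\|\sqrt{C_0m}. \tag{12}$$
Suppose $\hat w\cdot q_t<0$, and apply (10) to $u_t$. On the resulting set $S_{j,t}$,
$$\ell_tm+q_t\cdot x\le\frac{c_0}{\|\hat w\|}\,\hat w\cdot q_t+\tau_t+\|q_t\|\sqrt{C_0\tau_t/\ell_t}.$$
By (11) and Lemma G.1, for every $t$,
$$\|q_{t+1}\|^2-\|q_t\|^2\le C\delta_t\big(\tau_t+\|q_t\|\sqrt{\tau_t/\ell_t}\big).$$
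Since $\tau_t$ is nondecreasing, $\bar q_t=\max_{k\le t}\|q_k\|$ satisfies $\bar q_t^2\le C\ell_t\tau_t+C\bar q_t\sqrt{\ell_t\tau_t}$. Hence
$$\|q_t\|\le C\sqrt{\ell_t\tau_t}=C\ell_t/\sqrt{\min(\ell_t,\lambda)}.$$
This proves the bound on $p_t$. It also proves the margin bound when $\lambda_0$ and $t_0$ are large. Lemma G.2 now gives $|\pi_t|\le C$.

It remains to bound $u_t$, and we may take $t\ge t_0$. If $\hat w\cdot u_t\le c_0\|u_t\|$, then (7) and (10)–(12) give
$$C\ge\pi_t(S_{j,t})\ge\frac1{2M}e^{c_0\|u_t\|-C\tau_t},$$
so $\|u_t\|\le C\tau_t$. In every case, therefore, $\hat w\cdot u_t\ge c_0\|u_t\|-C\tau_t$.

By (12), $|p_t\cdot x|\le\ell_tm/2+C_1\tau_t$ for some $C_1$. Using $v_+e^{-v}\le1$ with $v=u_t\cdot x-C_1\tau_t$,
$$\int u_t\cdot x\,d\pi_t\le C_1\tau_t|\pi_t|+\ell_t^a\int e^{-\ell_tm/2}\,dQ\le C\tau_t.$$
Projecting (7) on $V$ gives $\|u_{t+1}-u_t\|\le C\delta_t$ and
$$\|u_{t+1}\|^2\le\|u_t\|^2+2\delta_t(C\tau_t-c_0\|u_t\|).$$
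The norm can increase only when it is below $C\tau_t/c_0$, and then by a bounded amount. Induction finishes the proof. ∎

Together with (12), the lemma shows that, on the support of $P$,
$$\zeta_te^{-w_t\cdot x}\le\ell_t^ae^{-\ell_tm/2+C\tau_t}. \tag{13}$$

**Lemma C.3 (Effect of an empty layer).** *Let $Q$ be $(M,\lambda)$-regular, with $\lambda$ large enough in terms of $M$. Suppose $m\ge\beta/\lambda$ holds $Q$-almost surely, where $0<\beta\le1$. If $\ell_t\ge\lambda$, then*
$$c\,\tau_t^{-a}e^{\beta\tau_t/2}\le\zeta_t\,\mathcal E(w_t)\le Ce^{C\tau_t}.$$

*Proof.* For the upper bound, integrate (13) against $P$ and use (11).

For the lower bound, we first show that every $w$ satisfies
$$\mathcal E(w)\ge c\,(1+\|w\|)^{-a}e^{-\|w\|/\|\hat w\|}. \tag{14}$$
Write $w=f\hat w+e+p$ with $e\in V\cap\hat w^\perp$ and $p\in V^\perp$, and put $W=1+\|w\|$. By (10), $e\cdot x\le0$ on some $S_j$. Also $|f|\,\|\hat w\|\le\|w\|-\|p\|^2/(2W)$. On $S_j\cap\{m\le1/W\}$ we get
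$$w\cdot x\le\frac{\|w\|+1}{\|\hat w\|}-\frac{\|p\|^2}{2W\|\hat w\|}+\|p\|\sqrt{C_0/W}\le\frac{\|w\|}{\|\hat w\|}+C.$$
This set has $P$-mass at least $cW^{-a}$, which proves (14).

We now bound $\|w_t\|$. Let $t_1$ be the first step with $\ell_{t_1}\ge\lambda$. For large $\lambda$, $t_1\ge t_0$. Lemma C.2 gives $\|w_{t_1}\|^2\le\lambda^2\|\hat w\|^2+C\lambda$, so $\|w_{t_1}\|\le\lambda\|\hat w\|+C$.

In the notation of Lemma G.2, projecting the gradient on $\hat w$ gives $\|\nabla L_k\|\ge(1+\beta/\lambda)G_k/\|\hat w\|$. Also $\|w_{k+1}-w_k\|\le C\delta_k$. That lemma therefore yields, for $k\ge t_1$,
$$\log\frac{L_k}{L_{k+1}}\ge\frac{L_k-L_{k+1}}{L_k}\ge\frac{1+\beta/\lambda}{\|\hat w\|}\,\|w_{k+1}-w_k\|-C\delta_ke^{-\ell_k/2}.$$
The last terms have a bounded sum. Since $L_k\asymp1/\zeta_k$, we have $\log(L_{t_1}/L_t)\le\ell_t-\lambda+a\log\tau_t+C$. Summing over $k$,
$$\frac{\|w_t\|}{\|\hat w\|}\le\lambda+\frac{\ell_t-\lambda}{1+\beta/\lambda}+a\log\tau_t+C\le\ell_t-\frac{\beta\tau_t}2+a\log\tau_t+C.$$
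Insert this bound and $\|w_t\|\le C\ell_t$ in (14). ∎

### C.2 Exponents and part (i)

Set $\lambda=(n/N)^{1/a}$, and let $\Omega$ be the event that $P_n$ is $(M,\lambda)$-regular. By Lemma C.1, $\Pr(\Omega)$ is arbitrarily close to $1$, uniformly in $n$, when $M$ and $N$ are large. It suffices to work on $\Omega$ with $M,N$ fixed.

Lemmas C.2 and G.2, applied to $P$, give $\mathcal E(w_t)=\Theta(1/z_t)$. Lemma C.2 gives $\|q_T\|=o(\ell_T)$ for both runs. The exponents follow because $\ell^{-1}\log\mathbb E[e^{-\ell\hat w\cdot x}\mid g]\to-\gamma_g$.

Now let $\rho_n=O(1)$. In this subsection, constants may depend on $N$ and $\sup\rho_n$, so $\tau_t\le C$ for $t\le T$. The bounds of Lemma C.2 hold on the whole segment from $w_t$ to $w_t^n$. On that segment, $\zeta_t\sigma'(w\cdot x)$ is at most $C\ell_t^ae^{-\ell_tm/2}$, and it is at least $c\ell_t^a$ on each $S_{j,t}$. For a unit $e\in V$, applying (10) to $e$ or $-e$ gives $|e\cdot x|\ge c_0$ on some $S_j$. With (R2) and (11), we obtain
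$$\|H_t\|\le C,\qquad\Pi H_t\Pi\succeq c\,\Pi,\qquad\|\Pi H_t\bar\Pi\|\le C\ell_t^{-1/2},\qquad\|\bar\Pi H_t\bar\Pi\|\le C/\ell_t. \tag{15}$$
Put $Y_t=\|\Pi\chi_t\|^2+\ell_t\|\bar\Pi\chi_t\|^2$. By independence, (13) and (R2),
$$\mathbb EY_t\le\frac Cn\,\ell_t^{2a}\int(1+\ell_tm)e^{-\ell_tm}\,dP\le\frac{C\ell_t^a}n.$$

Fix $t_1$ such that $\delta_t\le1$ and $\delta_t\|H_t\|\le1/2$ on $\Omega$ for $t_1\le t\le T$. For $t\le t_1$, (8) gives $\mathbb E\|\Delta_t\|^2\le C/n$. For later $t$, dropping the index on the right,
$$\|\Delta_{t+1}\|^2\le\|\Delta\|^2-\delta\,\Delta^\top H\Delta+2\delta\,\Delta\cdot\chi+2\delta Y.$$
By (15) and the triangle inequality for the seminorm defined by $H$,
$$\|\Pi\Delta\|\le C\big(\sqrt{\Delta^\top H\Delta}+\|\Delta\|/\sqrt\ell\big).$$
Hence
$$2\Delta\cdot\chi\le2\big(\|\Pi\Delta\|+\|\Delta\|/\sqrt\ell\big)\sqrt Y\le\Delta^\top H\Delta+\|\Delta\|^2/\ell+CY.$$
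Since $1+\delta_t/\ell_t=\ell_{t+1}/\ell_t$, we obtain the telescoping inequality
$$\frac{\|\Delta_{t+1}\|^2}{\ell_{t+1}}\le\frac{\|\Delta_t\|^2}{\ell_t}+\frac{C\delta_tY_t}{\ell_t}.$$
Projecting (8) on $V$ also gives
$$\|\Pi\Delta_{t+1}\|\le(1-c\delta_t)\|\Pi\Delta_t\|+C\delta_t\big(\|\Delta_t\|/\sqrt{\ell_t}+\sqrt{Y_t}\big).$$
Sum the first inequality. Then take $L^2$ norms on $\Omega$ in the second and use induction. For $t\le T$,
$$\mathbb E\,1_\Omega\|\Delta_t\|^2\le C\ell_t^{a+1}/n,\qquad\mathbb E\,1_\Omega\|\Pi\Delta_t\|^2\le C\ell_t^a/n. \tag{16}$$
The mean value theorem, (13), (R2) and (11) give
$$\zeta_T|\mathcal E_g(w_T^n)-\mathcal E_g(w_T)|\le C\big(\|\Pi\Delta_T\|+\|\Delta_T\|/\sqrt{\ell_T}\big).$$
With (9) and (16), this proves both general bounds of part (i).

For a flat boundary, only points with $m\ge m_0$ contribute to $\bar\Pi H_t$ and $\bar\Pi\chi_t$. Thus $\|\bar\Pi H_t\|\le Ce^{-c\ell_t}$ and $\mathbb E\|\bar\Pi\chi_t\|^2\le Ce^{-c\ell_t}/n$. Summing the projection of (8) on $V^\perp$, and using (16), gives $\|\bar\Pi\Delta_T\|=O_P(n^{-1/2})$. Hence $\|\Delta_T\|=O_P(\sqrt{\rho_n})$.

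### C.3 Parts (ii) and (iii)

Keep $\lambda=(n/N)^{1/a}$, so that $\ell_T/\lambda\sim(N\rho_n)^{1/a}$.

For (iii), every example satisfies $1/n\le Mm^a$ on $\Omega$. Lemma C.3 thus applies with $\beta=(MN)^{-1/a}$. As $\tau_T\to\infty$, it gives $\log(z_T\mathcal E(w_T^n))=\Theta_P(\rho_n^{1/a})$, which is the claim.

For (ii), fix $\beta=(2M_0^2)^{-1/a}$. The layer $\{m\le\beta/\lambda\}$ has mass at most $\lambda^{-a}/(2M_0)$. For $n\ge N$, the sample avoids it with probability at least $e^{-N}$. Given this event, the sample is drawn independently from $P(\cdot\mid m>\beta/\lambda)$, which is $(2M_0,\lambda)$-regular.

By Lemma C.1, there is an $M$ *independent of $N$* such that, for all large $N$, the conditional probability of $\Omega$ is at least $1/2$. Lemma C.3 then gives
$$z_T\mathcal E(w_T^n)\ge c\,\tau_T^{-a}e^{\beta\tau_T/2}$$
with probability at least $e^{-N}/2$ for large $n$, where $c$ does not depend on $N$. Since $\liminf\rho_n>0$, a large fixed $N$ makes the right side exceed $D$.

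Finally, if $\rho_n\to0$, part (i) gives $\mathcal E(w_T^n)/\mathcal E(w_T)\to1$, and gives transfer for a flat boundary. Otherwise, part (ii) along a subsequence shows that this ratio does not tend to $1$. The ratio is a convex combination of the $\mathcal R_g$, so transfer fails too. ∎

## D Proof of Theorem 5.3 and Proposition 5.6

**Lemma D.1 (Scaling limit).** *Let $Q_n$ be deterministic $(M,\ell_T/M)$-regular laws. Let $\Lambda^{(n)}$ be $\ell_T^a$ times the law of $(\ell_Tm,x,\eta,g)$ under $Q_n$. If $\Lambda^{(n)}\to\Lambda$ vaguely, the boundary problem for $\Lambda$ has a unique solution, and the iterates for $Q_n$ satisfy*
$$(u_T,\ p_T/\sqrt{\ell_T})\to(u(1),b(1)).$$

*Proof.* **The limit function.** The marks $(x,\eta,g)$ lie in a compact set, and $\Lambda^{(n)}(y\le Y)\le MY^a$. So the functions $\Phi^{(n)}$ defined by (2) converge to $\Phi$, with their derivatives, locally uniformly for $s>0$.

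Each compact set $\{y\le M,\ x\in S_j\}$ has $\Lambda^{(n)}$-mass at least $1/M$ for large $n$, and hence $\Lambda$-mass at least $1/M$. By (10), $\nabla_u^2\Phi_s$ is positive definite on $V$. For fixed $(s,b)$, (10) also shows that every $u$ satisfies
$$\Phi_s(u,b)\ge c_0\|u\|\qquad\text{or}\qquad\Phi_s(u,b)\ge c_{s,b}\,e^{c_0\|u\|}-\|\hat w\|\|u\|.$$
So $\Phi_s(\cdot,b)$ has a unique minimiser. It is continuous in $(s,b)$ by the implicit function theorem.

**Uniqueness.** For two solutions, joint convexity of $\Phi_s$ gives
$$\frac12\frac d{ds}\|b-\tilde b\|^2=-\big\langle\nabla\Phi_s(u,b)-\nabla\Phi_s(\tilde u,\tilde b),\ (u-\tilde u,\,b-\tilde b)\big\rangle\le0.$$
Thus $b=\tilde b$, and then $u=\tilde u$.

**Compactness.** Put $s_t=\ell_t/\ell_T$ and $b_t=p_t/\sqrt{\ell_T}$. Lemma C.2 gives $\|u_t\|\le C$ and $\|b_t\|\le C\sqrt{s_t}$ for $t\le T$. Uniformly for $s_t$ in compact subsets of $(0,1]$, the factor $\sigma(w_t\cdot x)$ in (7) tends to $1$. Therefore
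$$\frac{u_{t+1}-u_t}{\delta_t}=-\nabla_u\Phi_{s_t}(u_t,b_t)+o(1),\qquad\frac{b_{t+1}-b_t}{s_{t+1}-s_t}=-\nabla_b\Phi_{s_t}(u_t,b_t)+o(1). \tag{17}$$
Interpolate $b_t$ linearly in $s_t$. By Arzelà–Ascoli, every subsequence has a further subsequence along which the interpolants converge locally uniformly on $(0,1]$. The limit $b$ satisfies $\|b(s)\|\le C\sqrt s$.

**Identification.** Fix $s\in(0,1]$ and indices $t_n\le T$ with $s_{t_n}\to s$. Let $u(s)$ minimise $\phi=\Phi_s(\cdot,b(s))$. On the window $\ell_{t_n}-\sqrt{\ell_T}\le\ell_t\le\ell_{t_n}$, we have $(s_t,b_t)\to(s,b(s))$ uniformly. The function $\phi$ is smooth and strongly convex on bounded sets. So (17) gives, uniformly on the window,
$$\|u_{t+1}-u(s)\|\le(1-c\delta_t)\|u_t-u(s)\|+o(1)\,\delta_t.$$
The sum of the $\delta_t$ over the window diverges, so $u_{t_n}\to u(s)$.

The slopes of the interpolants thus converge to $-\nabla_b\Phi_s(u(s),b(s))$, pointwise and locally boundedly. By dominated convergence, $(u,b)$ solves (3). Uniqueness gives convergence of the whole sequence. ∎

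**The population.** For $Q_n=P$, Definition 2.3 gives $\Lambda^{(n)}([0,Y]\times\cdot\,)\to Y^a\nu$ for every $Y$. Thus $\Lambda^{(n)}\to\Lambda_0$ vaguely.

For $\Lambda_0$, a change of variable gives $\Phi_s(u,b)=\Phi_1(u,b/\sqrt s)$. If $(u,b)$ solves (3), so does $s\mapsto(u(ks),b(ks)/\sqrt k)$ for each $k\in(0,1]$. By uniqueness, $u(s)=u^*$ and $b(s)=\sqrt s\,b^*$ for some $(u^*,b^*)$. At $s=1$, (3) says that this pair is a critical point of the strictly convex function $\Phi_1+\|b\|^2/4$.

**The sample.** If $\rho=0$, the integral of a compactly supported continuous function against $\Lambda^{(n)}$ has variance $O(\rho_n)$. So $\Lambda^{(n)}\to\Lambda_0$ in probability.

If $\rho>0$, we use the Poisson limit theorem (Resnick, 1987, Proposition 3.21): if $n$ times the common law of $n$ independent points converges vaguely to a Radon measure, their point process converges in law to the Poisson process with that intensity. It gives $\Lambda^{(n)}\Rightarrow\Lambda_\rho$.

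Let $M_n$ be the least integer $M$ for which $P_n$ is $(M,\ell_T/M)$-regular. It is tight by Lemma C.1. By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which copies of $(\Lambda^{(n)},M_n)$ converge almost surely. The measure $\Lambda^{(n)}$ determines $P_n$, and $M_n$ is eventually constant, so Lemma D.1 applies almost surely. The solution of (3) is a Borel function of $\Lambda$, because it is unique and is defined by Borel conditions. Hence $(u_T,p_T/\sqrt{\ell_T})\Rightarrow(u(1),b(1))$ along the full sequence.

**The errors.** For either run,
$$\varepsilon_g\zeta_T\mathcal E_g=(1+o_P(1))\,\ell_T^a\int_{\text{group }g}e^{-\ell_Tm-u_T\cdot x-p_T\cdot x}\,dP.$$
The rescaled population measure tends to $\Lambda_0$, and (R1) controls the tails. This proves (4) and its population version.

Proposition 5.6 follows from (6), Lemma C.2 and the population limit. In the flat case, (7) and (13) give $\|p_{t+1}-p_t\|\le C\delta_te^{-c\ell_t}$, which is summable. ∎

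## E Proof of Theorem 5.5

### E.1 The max-margin classifier

Let $c_g=(\mathbf v,A_g\mathbf v)$ and $W_g=\{(r,A_gr):r\perp\mathbf v\}$. Let $U$ be the span of $(\mathbf v,0)$, $(0,A\mathbf v)$ and $(0,B\mathbf v)$. Isotropy gives $U\perp W_g$ for both groups.

The convex hull of the support contains
$$\mathcal C=[c_{\rm maj},\ \tilde\gamma c_{\rm min}]+\{(0,\xi):\|\xi\|\le R\}.$$
Let $x^\circ$ be the point of $\mathcal C$ nearest the origin. It is nonzero, and it lies in $U$ because projection on $U$ maps $\mathcal C$ into itself. The vector $w=x^\circ/\|x^\circ\|^2$ has margin at least $1$ on $\mathcal C$. Since $w\cdot c_g>0$ and $w\perp W_g$, it has margin at least $1$ on the support. Every feasible vector $w'$ satisfies $w'\cdot x^\circ\ge1$, so $w=\hat w$.

The noise part of $x^\circ$ minimises $\hat w_s\cdot\xi$, so it equals $-R\mathbf n$. Consequently
$$\hat w=\sum_g\kappa_g\bar x_g,\qquad\kappa_g\ge0,\qquad\gamma_g=\hat w\cdot\bar x_g,\qquad\kappa_g(\gamma_g-1)=0.$$

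Suppose $\kappa_{\rm maj}=0$. Then $x^\circ=\tilde\gamma(\mathbf v,\theta'B\mathbf v)$ for some $\theta'\in(0,1]$. The difference $\gamma_{\rm maj}-\gamma_{\rm min}$ has the sign of $1+\theta'\mu-\tilde\gamma(1+\theta'\mu_B)$, which is negative. This contradicts $\gamma_{\rm min}=1\le\gamma_{\rm maj}$. So $\kappa_{\rm maj}>0$.

The nearest point of the majority ball alone is $(\mathbf v,\theta A\mathbf v)$. The corresponding classifier $(\mathbf v,\theta A\mathbf v)/(1+\theta^2\mu_A)$ has majority margin $1$. Its minority margin exceeds $1$ by its inner product with $\tilde\gamma c_{\rm min}-c_{\rm maj}$, and so equals $\alpha_R$. There are two cases.

- If $\alpha_R>1$, this classifier is $\hat w$. Then $\gamma_{\rm min}=\alpha_R$ and $\kappa_{\rm maj}=1/(1+\theta^2\mu_A)$.
- If $\alpha_R<1$, it is infeasible, so $\kappa_{\rm min}>0$. The $\bar x_g$ are then distinct points of the hyperplane $\hat w\cdot x=1$, and hence linearly independent.

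### E.2 The boundary and the population rates

Call $g$ *active* if $\gamma_g=1$. Let $V$ be spanned by $\bar x_g$ and $W_g$ for the active groups. On an active group,
$$m=(\hat w\cdot c_g)(Z-\tilde\gamma_g)+\|\hat w_s\|(R+\mathbf n\cdot\xi),\qquad\bar\Pi x=\bar\Pi\big[(Z-\tilde\gamma_g)c_g+(0,\xi+R\mathbf n)\big].$$
We have $\|\xi+R\mathbf n\|^2\le2R(R+\mathbf n\cdot\xi)$, and $m$ is bounded away from zero on an inactive group. So (R2) holds. If $R=0$, then $c_g\in V$ for active $g$, and the boundary is flat.

Substitute $Z=\tilde\gamma_g+\delta y_1$. If $R>0$, also substitute $\xi=(-R+\delta y_2)\mathbf n+\sqrt\delta\,\xi'$ with $\xi'\perp\mathbf n$. The Jacobian is $\delta^a$, where
$$a=1\ \text{ if }R=0,\qquad a=(d_s+3)/2\ \text{ if }R>0.$$
For $R>0$, the region $\{m\le\delta\}$ increases, as $\delta\downarrow0$, to the bounded region
$$y_1\ge0,\qquad\|\xi'\|^2\le2Ry_2,\qquad y':=(\hat w\cdot c_g)y_1+\|\hat w_s\|y_2\le1,$$
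up to a null set. For $R=0$, only $y_1$ is present.

Dominated convergence gives a boundary law, and hence (R1). On an active group under this law, $x=\bar x_g+(\mathbf r_\perp,A_g\mathbf r_\perp)$, where $\mathbf r_\perp$ has its limiting law. For $R>0$, $\eta=\bar\Pi(0,\xi')/\sqrt{y'}$. In particular, $\nu$ is invariant under $\eta\mapsto-\eta$, and the marks $\eta$ span $\bar\Pi(\{0\}\times\mathbf n^\perp)$.

To check (R3), let $e\in V$ satisfy $\hat w\cdot e\le0$, and suppose $e\cdot x\ge0$ holds $\nu$-almost everywhere. The convex hull condition gives $e\cdot\bar x_g\ge0$ for active $g$. Their coefficients $\kappa_g$ are positive, so $e\cdot\bar x_g=0$. The same condition then gives $e\perp W_g$, and so $e=0$. Thus, for nonzero $e\in V$ with $\hat w\cdot e\le0$, some open set $\{e\cdot x<-c\}$ has positive $\nu$-mass. The portmanteau theorem gives (R3).

Let $d\pi^*=e^{-y-u^*\cdot x-\sqrt y\,b^*\cdot\eta}\,d\Lambda_0$. The first equation of (3) reads $\hat w=\int x\,d\pi^*$. Projecting on $U$ gives $\hat w=\sum_{g\text{ active}}\kappa_g(0)\bar x_g$, so $\kappa_g(0)=\kappa_g$. Theorems 5.2 and 5.3 now give (i) and the displayed rates in (ii).

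If $R=0$ and $\alpha>1$, Proposition 5.6 shows that $q_t$ converges. On the minority, $\hat w\cdot x=\alpha Z/\tilde\gamma$. The substitution $Z=\tilde\gamma+y/\ell_t$ gives $\mathcal E_{\rm min}(w_t)\sim Ce^{-\alpha\ell_t}/\ell_t$. By (6), this is the stated equivalent.

### E.3 Fluctuations in the curved directions

**Lemma E.1.** *Suppose $P$ has a boundary law that is invariant under $\eta\mapsto-\eta$. Let $E$ be the span of the support of $\eta$ under $\nu$. If $\rho_n\to0$, then $\Delta_T/\sqrt{\rho_n\ell_T}$ converges in law to a centred Gaussian vector whose covariance has range $E$.*

*Proof.* Symmetry and uniqueness give $b^*=0$. Put $\Sigma=\int y\,\eta\eta^\top d\pi^*$, whose range is $E$. Work on the event $\Omega$ of Section C.2. By (15), the matrices
$$\sqrt{\ell_t}\,\bar\Pi H_t\Pi\qquad\text{and}\qquad\ell_t\bar\Pi H_t\bar\Pi-\Sigma$$
are bounded. Both tend to zero in probability along every sequence $t=t_n\le T$ with $t_n\to\infty$. Indeed, Appendix D at time $t_n$ shows that the rescaled sample tends to $\Lambda_0$ and that both rescaled runs tend to $(u^*,0)$. The limit of the first matrix is $\int\sqrt y\,\eta x^\top d\pi^*$, which vanishes by symmetry.

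By (16) and Cauchy–Schwarz,
$$\mathbb E\,1_\Omega\big\|\bar\Pi H_t\Delta_t-\Sigma\bar\Pi\Delta_t/\ell_t\big\|\le\epsilon_{n,t}\sqrt{\ell_t^{a-1}/n},$$
where $\epsilon_{n,t}$ is bounded and tends to zero along all such sequences. Multiplying by $\delta_t$ and summing over $t<T$ gives $o(\sqrt{\rho_n\ell_T})$.

Let $\Psi_t=\prod_{t<k<T}(I-\delta_k\Sigma/\ell_k)$. For $t$ beyond a fixed $t_1$, $\|\Psi_t\|\le1$. Also $\Psi_t\to s^\Sigma=\exp(\Sigma\log s)$ when $\ell_t/\ell_T\to s>0$. Unrolling (8) from $t_1$, and using (16) for $\Delta_{t_1}$ and $\Pi\Delta_T$, we get
$$\Delta_T=\ell_T^{a+1/2}\int F_n\,d(P_n-P)+o_P\big(\sqrt{\rho_n\ell_T}\big),$$
where
$$F_n(x)=\ell_T^{-a-1/2}\sum_{t=t_1}^{T-1}\delta_t\zeta_t\,\sigma(-w_t\cdot x)\,\Psi_t\bar\Pi x$$
is a deterministic function. With $y=\ell_Tm$, (13) and (R2) give $\|F_n\|\le C(1+y)^{-a-1/2}$. Since $u_t\to u^*$ and $p_t=o(\sqrt{\ell_t})$, the Riemann sums converge, uniformly for bounded $y$, to
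$$F=\sqrt y\,e^{-u^*\cdot x}J_y\eta,\qquad J_y=\int_0^1s^ae^{-sy}s^\Sigma\,ds.$$
By (R1), $\|\int F_n\,dP\|=O(\ell_T^{-a})$, and $\ell_T^a\operatorname{Cov}_P(F_n)\to\int FF^\top d\Lambda_0$. After division by $\sqrt{\rho_n\ell_T}$, each example contributes $O(\sqrt{\rho_n})=o(1)$. Lindeberg's central limit theorem gives a Gaussian limit with covariance $\int FF^\top d\Lambda_0$. Each $J_y$ is invertible and maps $E$ onto $E$, so this covariance has range $E$. ∎

### E.4 Conclusion of the proof of part (iii)

By Theorem 5.2, transfer always requires $\rho_n\to0$. This condition is sufficient when $R=0$, by flatness. It is also sufficient when $\alpha_R<1$, because both errors are then of order $1/z_T$. This settles the first two cases.

Let $R>0$ and $\alpha_R>1$. By Theorem 5.2(i), $\rho_n\ell_T\to0$ is sufficient. This is the stated condition, since $a+1=(d_s+5)/2$. For necessity, it remains to consider a subsequence on which $\rho_n\to0$ and $\rho_n\ell_T\ge c$.

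Put $e=(0,\ B\mathbf v-(\mu/\mu_A)A\mathbf v)$, which is nonzero by linear independence. Here $\mathbf n$ is parallel to $A\mathbf v$. So $e$ lies in $V^\perp$ and in $\{0\}\times\mathbf n^\perp$, and hence $e\in E$.

Let $x_T$ be the mean of $x$ under the minority law reweighted by $e^{-w_T\cdot x}$. Since $w_T/\ell_T\to\hat w$, this law concentrates at $Z=\tilde\gamma$ and $\xi=-R\mathbf n$. Hence $e\cdot x_T\to\tilde\gamma\|e\|^2$. Along a further subsequence, $x_T$ converges to a vector that is not orthogonal to $E$.

By Lemma E.1, $\Delta_T\cdot x_T/\sqrt{\rho_n\ell_T}$ has a nondegenerate Gaussian limit. The margins of both runs tend to infinity, so Jensen's inequality gives
$$\mathcal R_{\rm min}\ge(1+o_P(1))\,e^{-\Delta_T\cdot x_T}.$$
Thus $\Pr(\mathcal R_{\rm min}>2)$ stays bounded away from zero, and transfer fails. ∎

## F Proof of Proposition 4.1

(a) We have $P(m\le\delta)\asymp\delta$ for small $\delta$, and $\bar\Pi=0$. Only (R3) needs proof. Fix a unit $e\perp\hat w$. The bounded density gives $P(m\le\delta,\ |e\cdot x|\le\epsilon)\le C\epsilon\delta$. So $\mathbb E[\,|e\cdot x|\mid m\le\delta]$ is bounded below. By centring, so is the conditional mean of the negative part of $e\cdot x$. As $|e\cdot x|\le K$, it follows that $P(e\cdot x\le-c\mid m\le\delta)\ge c$. Subtracting a positive multiple of $\hat w$ from $e$ only lowers $e\cdot x$, and the case $e=-\hat w$ is immediate.

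(b) Let $V$ be the span of the $\bar x_g$ with $\gamma_g=1$. On such a group, write $x=\bar x_g+F_g(\xi+\mathbf n_g)$, where $F_g$ is invertible, $\xi$ ranges over the unit ball, and $\mathbf n_g$ is the unit vector along $F_g^\top\hat w$. Then $m=\|F_g^\top\hat w\|(1+\mathbf n_g\cdot\xi)$. The inequality $\|\xi+\mathbf n_g\|^2\le2(1+\mathbf n_g\cdot\xi)$ gives (R2).

The substitution for $\xi$ in Section E.2 has Jacobian $\delta^{(d+1)/2}$. It gives (R1) and a boundary law with positive mass at each of these $\bar x_g$. Since the $\kappa_g$ are positive, every nonzero $e\in V$ with $\hat w\cdot e\le0$ satisfies $e\cdot\bar x_g<0$ for one of them. This gives (R3). ∎

## G Toolbox

Both lemmas hold for the clock of Appendix A with any $a\ge0$.

**Lemma G.1 (One-step drift).** *Let $M,c_*>0$ and $\Gamma\ge0$. Suppose that $\ell_t^a\int e^{-\ell_tm}dQ\le M$ at step $t$. If $\hat w\cdot q_t<0$, suppose also that there is a set $S$ with $\ell_t^aQ(S)\ge1/M$ on which*
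$$\ell_tm+q_t\cdot x\le c_*\,\hat w\cdot q_t+\Gamma.$$
*Then $\|q_{t+1}\|^2-\|q_t\|^2\le\delta_t(C+4\Gamma/c_*)$, where $C$ depends on $M$ and $c_*$ but not on $Q$, $t$ or $\Gamma$.*

*Proof.* Put $D=\bar hK^2$ and $\beta=-\hat w\cdot q_t$. Choose $k\ge0$ with $c_*e^k\ge4M$. Only finitely many steps have $\ell_t<k$. Since $\|w_t\|\le\|w_0\|+Kz_t$, these steps are covered by enlarging $C$. So let $\ell_t\ge k$.

We have $\delta_t|\pi_t|\le\bar h$ and $\delta_t\le\bar h$. Expanding the square in (7) gives
$$\|q_{t+1}\|^2-\|q_t\|^2\le2\delta_t\Big[\int(q_t\cdot x+D)\,d\pi_t+\beta+\bar h\|\hat w\|^2\Big].$$
The positive part of the integrand contributes at most $e^DM$, because $(v+D)_+e^{-v}\le e^D$. This proves the claim if $c_*\beta\le2(\Gamma+D+k)$.

Otherwise, $\ell_tm+q_t\cdot x+D\le-c_*\beta/2-k$ on $S$. There $w_t\cdot x\le\ell_t-k$, so
$$\pi_t(S)\ge\zeta_t\,\sigma(k-\ell_t)\,Q(S)\ge e^k/(2M).$$
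The integral over $S$ is then at most $-c_*\beta e^k/(4M)\le-\beta$, which cancels the term $\beta$. ∎

**Lemma G.2 (Training loss).** *Put $L_t=L_Q(w_t)$, $\nabla L_t=\nabla L_Q(w_t)$ and $G_t=\int\sigma(-w_t\cdot x)\,dQ$. Suppose $w_t\cdot x\ge\ell_t/2$ holds $Q$-almost surely for all $t\ge t_0$. Then, for $t\ge t_0$,*
$$G_t=L_t\big(1+O(e^{-\ell_t/2})\big),\qquad L_t-L_{t+1}=h_t\|\nabla L_t\|^2\big(1+O(e^{-\ell_t/2})\big).$$
*For all $t$, $L_t\asymp G_t\asymp1/\zeta_t$. The constants depend on $Q$ only through $t_0$.*

*Proof.* The first relation follows from $\sigma(-v)\le\log(1+e^{-v})\le(1+e^{-v})\sigma(-v)$. During one step, margins change by at most $\bar hK^2$. The Hessian along the step therefore has norm $O(e^{-\ell_t/2})$, and Taylor's formula gives the second relation.

We have $G_t/\|\hat w\|\le\|\nabla L_t\|\le KG_t$ and $L_t\le e^{-\ell_t/2}$. Beyond a fixed step, it follows that $L_t-L_{t+1}\asymp h_tL_t^2$ and $L_{t+1}\asymp L_t$. Hence $1/L_{t+1}-1/L_t\asymp h_t$. Up to that step, $w_t$ is bounded uniformly in $Q$, so $L_t\asymp G_t\asymp1$. Summing and using (6) completes the proof. ∎
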